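# Reliable Communication against a Locally Constrained Jammer: The Required Number of Antennas Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer that must use the same state on all branches of a non-degenerate two-state binary symmetric Arbitrarily Varying Channel (AVC) is defeated by three receive antennas. We ask how many antennas are needed when the identical-state constraint is replaced by an arbitrary finite list of state patterns that are forbidden on neighbouring branches. We prove that no algorithm can answer this question, even for one fixed channel: the binary symmetric AVC with the three crossover probabilities $p$, $1/2$ and $1-p$, for any $p\neq1/2$. The capacity of the antenna array is either zero for every number of antennas or tends to one bit, and it is undecidable from the list which case occurs. When finitely many antennas suffice, their number is not bounded by any computable function of the pattern length. Positivity of the capacity is also undecidable for frequency diversity and for a single link whose jammer obeys the constraint over time. All these statements hold with and without common randomness. If any one of the three states is removed, the required numbers of antennas and frequencies become computable.

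**Keywords:** arbitrarily varying channel, receive diversity, local state constraint, super-activation, undecidability.

## I. Introduction

Safety-related links in uncoordinated wireless networks have to work under every interference pattern that can occur. The standard model for this requirement is the Arbitrarily Varying Channel (AVC) [2], in which a jammer selects the channel state. Its deterministic capacity vanishes exactly when the channel is symmetrizable. Otherwise it equals the Common Randomness (CR)-assisted capacity [3]–[5]. Symmetrizability is a finite system of linear conditions, so a link with rational transition probabilities can be certified by linear programming.

Arendt, Nötzel and Boche [1] observed that diversity can repair a symmetrizable link if the jammer cannot treat the branches independently. They introduced composite AVCs with local state constraints and asked how many antennas or frequencies prevent a breakdown. For two-state binary symmetric AVCs (AVBSCs) with an identical state on all branches, they showed that three suffice outside degenerate cases. Branches of zero capacity then form a system of positive capacity, that is, they are super-activated. For larger alphabets and a jammer that holds its state over a block, the same authors bounded the necessary number of repetitions by a function of the alphabet sizes, provided that distinct input-state pairs have distinct output distributions [6]. Jammers with cost constraints on sliding windows were studied in [7].

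These results suggest a general design rule, which would take the channel and the local restrictions of the jammer and return the number of branches to deploy. We show that no such rule exists. In our model the jammer passes, flips or randomizes the bit on each branch, and it has to avoid finitely many patterns of these actions. It is undecidable whether any number of branches gives positive capacity.

The closest earlier results are of two kinds. Boche, Schaefer and Poor [8] proved that no Turing machine detects symmetrizability when the transition probabilities are given as computable real numbers. That obstruction comes from testing real numbers for equality. It disappears for rational data and for approximate symmetrizability [9]. Elkouss and Pérez-García [10] proved that the capacity of finite-state channels is uncomputable, using a probabilistic automaton that is driven by the sender's input. Uncomputability has recently also been shown for quantum channels [11] and Gaussian networks [12]. In the present setting the channel is fixed, memoryless and binary, and an instance is only a list of words. In the receive diversity model, the sender has just two possible inputs.

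The proof is a reduction from the zero-in-the-corner problem for integer matrices [13]. The main difficulty is that the jammer must hide the input exactly, on arrays of every length, while never violating a constraint. We construct such a strategy from Shearer's measure [14], [15] and then express it with three channel states.

**Outline of the paper.** Section II describes the channels and Section III the performance measures. The results are stated in Section IV and proved in Section V. Section VI discusses their scope.

## II. System Model and Basic Channel Models

We write $[K]=\{1,\dots,K\}$, and $\mathcal P(\mathcal A)$ for the set of probability distributions on a finite set $\mathcal A$. For a vector $a$ and an index set $I$, we put $a_I=\prod_{i\in I}a_i$. A factor of a word is a block of consecutive letters. Bits are written as signs, so that $\mathcal X=\mathcal Y=\{+1,-1\}$.

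**Definition 1 (AVBSC).** An AVBSC $\mathcal W$ consists of a finite state set $\mathcal S$ and distinct *biases* $t(s)\in[-1,1]$, $s\in\mathcal S$. Its transition probabilities are
$$w(y|x,s)=\tfrac12\bigl(1+t(s)xy\bigr).$$
For $p\in[0,1]\setminus\{1/2\}$, the *three-state AVBSC* $\mathcal W_p$ has $\mathcal S=\{+1,0,-1\}$ and $t(s)=(1-2p)s$. Its crossover probabilities are $p$, $1/2$ and $1-p$.

**Definition 2 (Local constraint).** A local constraint is a finite list $\mathcal F$ of nonempty words over $\mathcal S$. A word is *admissible* if it has no factor in $\mathcal F$. The set of admissible words of length $K$ is denoted by $\mathcal S_K$ and is required to be nonempty for every $K$. The *range* $L$ is the largest length of a word in $\mathcal F$, with $L=1$ for the empty list.

**Definition 3 (Composite AVBSCs).** The *composite orthogonal* AVBSC $\mathfrak W_{\mathrm{CO},K}$ has inputs $x^K\in\mathcal X^K$, states $s^K\in\mathcal S_K$ and transition probabilities $\prod_{i=1}^Kw(y_i|x_i,s_i)$. The *composite independent* AVBSC $\mathfrak W_{\mathrm{CI},K}$ is its restriction to the two inputs with $x_1=\dots=x_K$.

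**Remark 1.** Both are local state-constrained composite AVCs in the sense of [1]. The first models $K$ frequencies with arbitrary precoding, and the second models $K$ receive antennas. The identical-state constraint is the list of all words $ss'$ with $s\ne s'$.

## III. Code Concepts and Performance Measures

**Definition 4 (Codes and capacities).** A deterministic code of length $n$ assigns codewords and disjoint decoding sets to the messages. Its error is the average error probability, maximized over all sequences of $n$ states. In a CR-assisted code, sender and receiver draw the code from a common random source hidden from the jammer, and the error is averaged over this source before the maximum is taken. The suprema of the rates achievable with vanishing error are denoted by $C_d$ and $C_r$.

For a composite channel, the jammer selects a new element of $\mathcal S_K$ at each channel use. We also consider the *time-constrained link* $(\mathcal W,\mathcal F)$. It consists of a single branch, and the maximum in Definition 4 is taken over $\mathcal S_n$.

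**Definition 5 (Symmetrizability).** A finite AVC is symmetrizable if some channel $u$ from inputs to states satisfies
$$\sum_s w(y|x,s)u(s|x')=\sum_s w(y|x',s)u(s|x)\qquad\text{for all }x,x',y.$$

We use two classical facts about finite AVCs. First, $C_r$ is the minimum, over state distributions $q$, of the Shannon capacity of the channel $\sum_sq(s)w(\cdot|\cdot,s)$ [2]. Second, $C_d=0$ if the AVC is symmetrizable, and $C_d=C_r>0$ otherwise [3]–[5].

**Definition 6 (Diversity orders).** We set
$$K_{\mathrm{CI}}=\min\{K:C_d(\mathfrak W_{\mathrm{CI},K})>0\},\qquad K_{\mathrm{CO}}=\min\{K:C_d(\mathfrak W_{\mathrm{CO},K})>0\},$$
where $\min\emptyset=\infty$.

Clearly $K_{\mathrm{CO}}\le K_{\mathrm{CI}}$. Both capacities are nondecreasing in $K$, since factors of admissible words are admissible. Super-activation occurs exactly when the respective order is finite and larger than one.

## IV. Main Results

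### A. Symmetrizability and Capacity under Local Constraints

For $q\in\mathcal P(\mathcal S_K)$ and $I\subseteq[K]$, define the moment $m_q(I)=\mathbb E_q\prod_{i\in I}t(s_i)$.

**Theorem 1 (Moment criterion).** *For every AVBSC, every local constraint and every $K$, both composite channels satisfy $C_d=C_r$. Moreover:*

1. *$C_d(\mathfrak W_{\mathrm{CO},K})=0$ if and only if some $q\in\mathcal P(\mathcal S_K)$ has $m_q(I)=0$ for all nonempty $I$.*
2. *$C_d(\mathfrak W_{\mathrm{CI},K})=0$ if and only if some $q\in\mathcal P(\mathcal S_K)$ has $m_q(I)=0$ for all $I$ of odd size.*
3. *If $K_{\mathrm{CI}}<\infty$, then $C_d(\mathfrak W_{\mathrm{CI},K})$ tends to one bit as $K\to\infty$.*

The condition in 1) says that the biases form a multiplicative system in the sense of Alexits [16].

**Example 1.** Consider two states and the identical-state constraint. For $K=3$, the condition in 2) reads $\mathbb E\,t=\mathbb E\,t^3=0$. This forces one bias to vanish or the two biases to sum to zero. We recover the three-antenna theorem of [1] for identical branches.

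**Theorem 2 (Two states).** *Let an AVBSC with two biases $t_1,t_2$ and a local constraint of range $L$ be given. Then $K_{\mathrm{CO}}\le L$ or $K_{\mathrm{CO}}=\infty$. If $t_1t_2\geq0$ or $t_1=-t_2$, then also $K_{\mathrm{CI}}\le2^L+L$ or $K_{\mathrm{CI}}=\infty$.*

**Remark 2.** For $\mathcal W_p$, the factor $(1-2p)^{|I|}$ can be cancelled from $m_q(I)$. For each fixed $K$, the conditions in Theorem 1 are therefore linear feasibility problems with integer coefficients. By Theorem 2, both diversity orders are computable once any one state of $\mathcal W_p$ is removed.

### B. Uncomputability of the Diversity Order

Let $M_1,\dots,M_5$ be integer $3\times3$ matrices. For a word $u=u_1\dots u_n$ over $[5]$, let $M(u)=M_{u_1}\cdots M_{u_n}$, and let $c(u)$ be the upper left entry of $M(u)$. The empty word gives the identity matrix. Put
$$r=\min\{|u|:c(u)=0\}\in\mathbb N\cup\{\infty\}.$$
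Cassaigne, Halava, Harju and Nicolas [13] proved that no algorithm decides from the five matrices whether $r<\infty$.

**Theorem 3 (Reduction).** *There is an algorithm that computes, from $M_1,\dots,M_5$, a local constraint $\mathcal F$ over $\{+1,0,-1\}$ and an integer $T\geq1$ such that the following holds for $\mathcal W_p$ and every $p\neq1/2$. If $r=\infty$, then $K_{\mathrm{CO}}=K_{\mathrm{CI}}=\infty$. Otherwise,*
$$(r+1)T<K_{\mathrm{CO}}\le K_{\mathrm{CI}}\le(r+3)T.$$

**Theorem 4 (Undecidability).** *Fix $p\ne1/2$ and consider $\mathcal W_p$ with a local constraint $\mathcal F$ as the input.*

1. *Neither $K_{\mathrm{CI}}<\infty$ nor $K_{\mathrm{CO}}<\infty$ is decidable.*
2. *No computable function of the range $L$ bounds all finite values of $K_{\mathrm{CI}}$. The same holds for $K_{\mathrm{CO}}$.*
3. *No algorithm approximates $\lim_{K\to\infty}C_d(\mathfrak W_{\mathrm{CI},K})$ with an error of less than half a bit.*
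4. *It is undecidable whether the time-constrained link $(\mathcal W_p,\mathcal F)$ has $C_d>0$.*

*All four statements also hold for $C_r$.*

**Remark 3.** In the instances of Theorem 3, a single branch has zero capacity. Hence it is undecidable whether super-activation ever occurs.

**Remark 4.** The two cases of Theorem 3 are far apart. For $r=\infty$, a jammer that observes nothing makes the output exactly uniform for every input. For $r<\infty$, the proof gives the receiver a statistic whose expectation equals the transmitted bit under every admissible state word.

## V. Proofs

### A. Proofs of the Results in Subsection IV-A

**Proof of Theorem 1.** Under a state distribution $q$, the output distribution is
$$\mathbb E_q\prod_{i=1}^Kw(y_i|x_i,s_i)=2^{-K}\sum_{I\subseteq[K]}m_q(I)\,x_Iy_I.\tag{1}$$
Under the moment condition in 1) or 2), this does not depend on the input of the respective channel. Hence $C_r=C_d=0$.

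Conversely, let $\mathfrak W_{\mathrm{CO},K}$ be symmetrized by distributions $q_x$, $x\in\mathcal X^K$. Comparing coefficients in (1) gives $m_{q_{x'}}(I)x_I=m_{q_x}(I)x'_I$. Set $x=(1,\dots,1)$ and average over all $x'$. The average of the $q_{x'}$ then satisfies the condition in 1).

If $\mathfrak W_{\mathrm{CI},K}$ is symmetrized by $q_+$ and $q_-$, then $m_{q_-}(I)=(-1)^{|I|}m_{q_+}(I)$. Thus $(q_++q_-)/2$ satisfies the condition in 2). In both models, symmetrizability therefore implies $C_r=0$. Together with the facts in Section III, this proves 1), 2) and $C_d=C_r$.

For 3), let $K_0=K_{\mathrm{CI}}$. Since there are only two inputs, non-symmetrizability means that the two convex hulls of output distributions are disjoint. Hence some function $f$ on $\mathcal Y^{K_0}$ satisfies $x\,\mathbb E[f\mid x,s^{K_0}]\ge1$ for both $x$ and all admissible $s^{K_0}$.

Apply $f$ to $\lfloor K/K_0\rfloor$ disjoint groups of consecutive antennas and take the sign of the sum. Given the input and the states, the summands are independent and bounded. By Chebyshev's inequality, the sign equals $x$ with probability tending to one, uniformly in the states. Fano's inequality gives $C_r\to1$. ∎

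**Proof of Theorem 2.** Let $t_1t_2\ge0$. Vanishing first moments force every branch to be in a state of bias zero. If there is no such state, both orders equal one. Otherwise, both equal the least length of a forbidden word consisting only of that state, which is at most $L$ or infinite.

Let $t_1t_2<0$. A distribution on $\mathcal S^K$ is determined by its moments, because $|\mathcal S|=2$. The only one whose nonempty moments all vanish is a product distribution of full support. Hence $K_{\mathrm{CO}}$ is the least length of a word in $\mathcal F$.

If $t_1=-t_2$, the odd moments vanish exactly when $q$ is invariant under exchanging the two states on all branches. Such a $q$ exists exactly when some word and its exchanged version are both admissible. A word of length $2^L+L$ with this property repeats a factor of length $L$. By pumping, such words then exist for every length. ∎

### B. Proofs of the Results in Subsection IV-B

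The proof of Theorem 3 has three steps. First, we translate the matrices into a moment problem for random vectors. Next, we encode these vectors by words over $\{+1,0,-1\}$. Finally, we enforce the encoding by forbidden patterns.

#### Step 1: A moment problem for vectors

Let $H\ge1$ be an integer bounding the absolute row sums of all five matrices, and put $\varepsilon=1/(40H)$. Consider sites $i=1,\dots,N$ with the following variables:

- *tape variables* $\tau_i=(\tau_i^b)$, indexed by $b\in[5]\cup\{\vdash,\dashv\}$;
- *head variables* $h_i=(g_i,z_i^1,z_i^2,z_i^3)$, where $z_i$ is treated as a row vector.

There is also a head vector $h_0$. At site $i$ we define 24 *checks*:
$$
\begin{aligned}
R_i^{\vdash}&=\varepsilon-\tau_i^{\vdash}g_i,\\
R_i^{a}&=\varepsilon g_{i-1}-\tau_i^ag_i &&(a\in[5]),\\
R_i^{\dashv}&=\varepsilon g_{i-1}-\tau_i^{\dashv}z_{i-1}^1,\\
R_i^{a,k}&=\tau_i^a\Bigl(z_i^k-\sum_{j=1}^3z_{i-1}^j(M_a)_{jk}\Bigr)&&(a\in[5],\ k\in[3]),\\
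R_i^{\vdash,k}&=\tau_i^{\vdash}z_i^k&&(k=2,3).
\end{aligned}
$$
Let $v_i=v(h_{i-1},\tau_i,h_i)$ be the vector of length 48 whose even coordinates are the checks and whose odd coordinates are the seven tape variables, padded with zeros. A *test product* is obtained by choosing a nonempty set of sites and multiplying one coordinate of $v_i$ from each chosen site.

**Lemma 1.** *Let $r<\infty$ and $N=r+2$. Then the constant polynomial $1$ is a linear combination of test products, each of which contains exactly one check.*

**Proof.** Choose $u$ of length $r$ with $c(u)=0$. Let $b_1\dots b_N$ be the word ${\vdash}\,u\,{\dashv}$, and abbreviate $\bar\tau_i=\tau_i^{b_i}$. Telescoping gives
$$\sum_{i=1}^N\varepsilon^{-i}\,\bar\tau_1\cdots\bar\tau_{i-1}R_i^{b_i}=1-\varepsilon^{-N}\bar\tau_1\cdots\bar\tau_N\,z_{N-1}^1\tag{2}$$
and
$$z_{N-1}=z_1M(u)+\sum_{i=2}^{N-1}(z_i-z_{i-1}M_{b_i})\,M(b_{i+1}\dots b_{N-1}).\tag{3}$$
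Since $c(u)=0$, the first coordinate of $z_1M(u)$ involves only $z_1^2$ and $z_1^3$. Multiply the first coordinate of (3) by $\bar\tau_1\cdots\bar\tau_N$. This expresses the last term of (2) as a linear combination of the products $R_1^{\vdash,k}\prod_{l\ne1}\bar\tau_l$ and $R_i^{b_i,k}\prod_{l\ne i}\bar\tau_l$. ∎

Lemma 1 prevents all test products from having mean zero. The next lemma shows that this is the only obstruction. Call a vector *elementary* if it is zero or plus or minus a standard basis vector.

**Lemma 2.** *Let $N\le r+1$, where $r=\infty$ is allowed. There are random elementary vectors $h_0,\tau_1,h_1,\dots,\tau_N,h_N$ for which every test product has mean zero.*

**Proof.** We define a linear functional $\varphi$ on polynomials, show that it annihilates the test products, and realize it by a probability distribution.

*a) The functional.* Let $u$ be a word over $[5]$ of length $n\ge0$. A *cluster* is a monomial of one of the following two kinds, with all sites in $[N]$:
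$$
\begin{array}{lll}
\text{open:}&\tau_i^{\vdash}\tau_{i+1}^{u_1}\cdots\tau_{i+n}^{u_n}\;g_{i+n},&\text{weight }\varepsilon^{n+1},\\[4pt]
\text{closed:}&\tau_i^{\vdash}\tau_{i+1}^{u_1}\cdots\tau_{i+n}^{u_n}\tau_{i+n+1}^{\dashv}\;z_{i+l}^k,&\text{weight }\varepsilon^{n+2}\,M(u_1\dots u_l)_{1k}/c(u).
\end{array}
$$
Here $0\le l\le n$ and $k\in[3]$. A closed cluster has $n\le N-2<r$, so $c(u)$ is a nonzero integer.

A cluster *covers* the sites of its tape variables. It has exactly one head variable, which lies at a covered site. A *packing* is a set of clusters covering disjoint intervals. A monomial is *valid* if it is the product of the clusters of a packing. That packing is unique, since a new cluster starts exactly at each $\vdash$.

Let $\varphi$ assign to a valid monomial the product of its weights, and to all other monomials zero. The empty packing gives $\varphi(1)=1$. Extend $\varphi$ linearly.

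*b) The functional annihilates test products.* A nonempty product of tape variables has no head variable and is not valid. Any other nonzero test product contains a check $R_i$. After expanding its remaining factors, it suffices to prove $\varphi(QR_i)=0$ for every monomial $Q$ without a tape variable of site $i$. There are five cases.

- $R_i^{\vdash}$: The monomial $Q$ is valid if and only if $Q\tau_i^{\vdash}g_i$ is. The packings differ by one cluster of weight $\varepsilon$.
- $R_i^a$: The monomial $Qg_{i-1}$ is valid if and only if $Q\tau_i^ag_i$ is. The open cluster ending at $i-1$ is extended by $a$, which multiplies its weight by $\varepsilon$.
- $R_i^{\dashv}$: The monomial $Qg_{i-1}$ is valid if and only if $Q\tau_i^{\dashv}z_{i-1}^1$ is. The open cluster ending at $i-1$ is replaced by the closed one with $l=n$ and $k=1$. Its weight is multiplied by $\varepsilon\,c(u)/c(u)=\varepsilon$.
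- $R_i^{a,k}$: Suppose that one of the monomials $Q\tau_i^az_i^k$ and $Q\tau_i^az_{i-1}^j$, $j\in[3]$, is valid. The cluster covering $i$ also covers $i-1$, so it contains the displayed head variable and is closed. Hence all four monomials are valid, and their packings differ only in the head of this cluster. The weights cancel because $M(u'a)_{1k}=\sum_jM(u')_{1j}(M_a)_{jk}$ for every word $u'$.
- $R_i^{\vdash,k}$: If $Q\tau_i^{\vdash}z_i^k$ is valid, it contains a closed cluster with $l=0$ and $k\neq1$. This cluster has weight zero.

*c) A random packing.* For a packing $\Gamma$, let $\rho(\Gamma)$ be the absolute value of the product of its weights. Following Shearer [14] (see also [15]), define
$$\pi(\Gamma)=\sum_{\text{packings }\Gamma'\supseteq\Gamma}(-1)^{|\Gamma'\setminus\Gamma|}\rho(\Gamma').$$
Inclusion–exclusion gives
$$\sum_{\Gamma\supseteq\Gamma_0}\pi(\Gamma)=\rho(\Gamma_0)\qquad\text{for every packing }\Gamma_0.\tag{4}$$
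In particular, the total mass is one. We show that $\pi\ge0$.

Let $Z_n$ be the sum of $(-1)^{|\Gamma|}\rho(\Gamma)$ over the packings inside an interval of $n$ sites. Then $\pi(\Gamma)$ is $\rho(\Gamma)$ times a product of numbers $Z_n$, one for each maximal uncovered interval. It suffices to prove $Z_n>0$.

Let $\alpha_j$ be the total absolute weight of the clusters that cover exactly a given interval of length $j$. There are $5^{j-1}+3(j-1)5^{j-2}\le10^j$ of them, each of absolute weight at most $(\varepsilon H)^j$. Thus $\alpha_j\le4^{-j}$. Distinguishing whether the last site is covered gives
$$Z_0=1,\qquad Z_n=Z_{n-1}-\sum_{j=1}^n\alpha_jZ_{n-j}.$$
We claim that $Z_n\ge Z_{n-1}/2>0$. By induction, $Z_{n-j}\le2^{j-1}Z_{n-1}$, and the claim follows from $\sum_{j\ge1}4^{-j}2^{j-1}=1/2$. So $\pi$ is a probability distribution.

*d) Random signs.* Draw $\Gamma$ from $\pi$. Independently for each of its clusters, give the variables of that cluster uniformly random signs, conditioned on their product being the sign of the weight. Set all other variables, including $h_0$, to zero. The resulting vectors are elementary.

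Let $Q$ be a monomial in the expansion of a test product. Its tape variables have exponent one. A head variable of site $i$ can have exponent two, coming from checks at $i$ and $i+1$. In that case $Q$ also contains a tape variable of site $i$, because the checks at site $i$ use $h_i$ only together with $\tau_i$.

Given $\Gamma$, the mean of $Q$ is zero unless all its variables belong to clusters of $\Gamma$ and, within each cluster, all variables have exponents of equal parity in $Q$. A squared head variable and the accompanying tape variable violate this. Hence the conditional mean is zero unless $Q$ is the product of a packing $\Gamma_0\subseteq\Gamma$, in which case it is the sign of $\varphi(Q)$. By (4), $\mathbb EQ=\varphi(Q)$. Part b) completes the proof. ∎

#### Step 2: Encoding vectors by three states

We cannot simply place the coordinates of $v_i$ on separate branches, since the receiver could then observe products of coordinates of the same site. The following notion avoids this.

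Let $V\subset\mathbb Q^m$ and $U\subset\mathbb Q$ be finite. An *encoding of $V$ over $U$* consists of homogeneous multilinear polynomials $P_1,\dots,P_m$ of positive degree in $D$ variables, and distributions $\nu_v\in\mathcal P(U^D)$, $v\in V$. For $a\sim\nu_v$ we require:

- **(E1)** $P_j(a)=v_j$ with probability one, for each $j\in[m]$.
- **(E2)** For each nonempty $I\subseteq[D]$, there is a linear form $\ell_I$, independent of $v$, with $\mathbb E\,a_I=\ell_I(v)$.

Encodings can be composed. If $U$ has an encoding over $U'$, encode each entry of $a$ independently. Given $a$, a monomial in the new variables has mean $\text{const}\cdot a_I$, where $I$ indexes the groups of variables that it meets. We thus obtain an encoding of $V$ over $U'$, and the degrees multiply.

For a triple, let $e_1,e_2,e_3$ denote its elementary symmetric polynomials. Averaging over permutations reduces all multilinear moments to these, as in the symmetrization argument of Minsky and Papert [17].

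**Lemma 3.** *Every finite $V\subset\mathbb Q^m$ has an encoding over a finite subset of $\mathbb Q$ with $\deg P_j=3j-1$.*

**Proof.** Fix $\gamma\in\mathbb Q$. For nonzero rationals $x,y$ with $x+y\ne0$ and $\gamma xy\ne1$, put $z=(x+y)/(\gamma xy-1)$. The triple $(1/x,1/y,1/z)$ satisfies
$$e_2=\gamma,\qquad \frac{e_1}{e_3}=xy+\frac{(x+y)^2}{\gamma xy-1}.$$
As $n\to\infty$, the last expression tends to $0$ for $x=y=1/n$, and to $-\infty$ for $(x,y)=(n+1,-n)$. A mixture of two such triples therefore has $\mathbb E[e_1/e_3]=-1$.

Apply a uniformly random permutation and a uniformly random common sign to this mixture. Neither operation changes $e_2$ or $e_1/e_3$. The resulting distribution $\lambda_\gamma$ has the following moments:
$$
\begin{array}{c|cccc}
|I|&0&1&2&3\\\hline
\mathbb E[a_I]&1&0&\gamma/3&0\\
\mathbb E[a_I/e_3]&0&-1/3&0&1
\end{array}
$$
The essential point is that the second row does not depend on $\gamma$.

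By induction on $m$, we construct finitely supported distributions $\nu_v$ on $\mathbb Q^{3m}$ satisfying (E1) and (E2) for all $v\in\mathbb Q^m$ at once. For $m=1$, take $\nu_v=\lambda_v$ and $P_1=e_2$.

For $m>1$, draw the first triple from $\lambda_{v_1}$. Given this triple, draw the remaining entries from the distribution already constructed for $(v_2,\dots,v_m)/e_3$. Let $P'_j$ and $\ell'_J$ be the polynomials and linear forms for dimension $m-1$. Put $P_1=e_2$ and $P_j=e_3P'_{j-1}$ for $j\geq2$. This gives (E1) and the stated degrees.

A nonconstant monomial in the first triple has mean $0$ or $v_1/3$. Any other nonconstant monomial has a part $I$ in the first triple and a nonempty part $J$ in the remaining entries. Its mean is $\mathbb E[a_I/e_3]\,\ell'_J(v_2,\dots,v_m)$. This proves (E2). ∎

**Lemma 4.** *Every finite $U\subset\mathbb Q$ has an encoding over $\{+1,0,-1\}$ of odd degree.*

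**Proof.** By rescaling, it suffices to treat the sets $U_n=\{-n,\dots,n\}$ for arbitrarily large $n$. We use two encodings over a finite set $B$ with $U_1\subseteq B\subset\mathbb Z$.

(i) Every value of $e_2$ on $B^3$ is encoded by a triple attaining it, randomly permuted and multiplied by a random common sign. Here $P=e_2$. For the value $v$, the nonconstant moments are $0$ or $v/3$.

(ii) With $P=a_1+a_2$, encode $v\in B$ by the pair $(v,0)$. If $v\notin B$ but $v\pm1\in B$, then $|v|\ge2$, and the pairs $(v-1,1)$ and $(v+1,-1)$ have products of opposite signs. Encode $v$ by the mixture of these pairs with mean product zero. In both cases, order the pair at random. The nonconstant moments are $v/2$ or $0$.

Since $e_2(v,\pm1,0)=\pm v$ and $e_2(v,1,1)=2v+1$, two applications of (i) lead from $U_n$ to a set containing $U_n$ and all odd elements of $U_{2n+1}$. Then (ii) supplies the even elements. By composition, arbitrarily large sets $U_n$ have encodings over $U_1$ of even degree.

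To make the degree odd, add one entry $a_0$, which is a uniformly random sign. Let the other entries encode $a_0v$, and use the polynomial $a_0P$. Nonconstant monomials without $a_0$ have mean zero, and so does $a_0$ itself. For nonempty $I$, the monomial $a_0a_I$ has mean $\ell_I(v)$. ∎

#### Step 3: The forbidden patterns

**Proof of Theorem 3.** A *type* is a triple $(h,\tau,h')$ of elementary head, tape and head vectors. Let $V\subset\mathbb Q^{48}$ be the finite set of values $v(h,\tau,h')$. By Lemmas 3 and 4, $V$ has an encoding over $\{+1,0,-1\}$, of some length $D$, in which every $P_j$ has degree at least two, and this degree is odd exactly for even $j$. Thus checks have odd degree and tape variables have even degree.

*The constraint.* Let $n$ be $D+2$ plus the number of types. Put $\Omega=\{2,4,\dots,2^n\}$ and $T=2^{n+1}$. The differences of distinct elements of $\Omega$ are pairwise different modulo $T$. Hence
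$$\omega\ne\omega'\in\Omega\ \text{ and }\ \omega+d,\ \omega'+d\in\Omega\pmod T\quad\Longrightarrow\quad d\equiv0\pmod T.\tag{5}$$
Divide $\Omega$ into $D$ data positions, two marker positions and one label position for each type. A *frame* of type $(h,\tau,h')$ is a word of length $T$ such that

- the data positions carry a word in the support of $\nu_{v(h,\tau,h')}$,
- the two markers and the label position of this type carry arbitrary nonzero signs,
- all other positions carry zero.

A frame determines its type. A *chain* is a concatenation of frames in which the last component of each type equals the first component of the next.

Let $\mathcal F$ consist of all words of length $3T$ that are not factors of any chain. Every construction above is effective, and only chains of four frames have to be inspected. So $\mathcal F$ and $T$ are computable from the matrices. Chains of every length exist and are admissible.

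*The lower bound.* Let $N\le r+1$. Draw the variables as in Lemma 2. Given these variables, draw the data of frame $i$ from $\nu_{v_i}$, independently for each $i$, and choose independent uniform signs for its markers and its label. This gives a random chain of length $NT$.

A multilinear monomial containing a position other than a data position has mean zero, since that entry is zero or an independent uniform sign. By (E2), the conditional mean of any other nonconstant multilinear monomial is a product of linear forms in distinct vectors $v_i$. This is a linear combination of test products, so its mean is zero by Lemma 2.

Theorem 1 now gives $K_{\mathrm{CO}}>NT$. This proves the lower bound and settles the case $r=\infty$.

*Structure of admissible words.* Let $s^K$ be admissible with $K\ge3T$. Each window of length $3T$ is a factor of a chain and inherits a division into frames. The overlap of two consecutive windows contains a complete frame of the first division. Its two markers are nonzero, so they also occupy positions of $\Omega$ in the second division. By (5), the divisions agree.

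Hence $s^K$ has a single division into frames, with all nonzero entries at positions of $\Omega$. Any two consecutive complete frames lie in a common window. Therefore the complete frames of $s^K$ form a chain.

*The upper bound.* Let $r<\infty$, $N=r+2$ and $K=(N+1)T$. In the linear combination of Lemma 1, replace coordinate $j$ of $v_i$ by $P_j$, applied to the data positions of the $i$-th frame. We obtain a multilinear polynomial $G$ in $NT$ variables with three properties.

- It equals $1$ on every chain of $N$ frames, by (E1) and Lemma 1.
- All its monomials have odd degree, because each test product used contains exactly one check.
- Each of its monomials contains at least two data positions of one frame.

Define
$$G^*(s^K)=\sum_{d=0}^{T-1}G(s_{d+1},\dots,s_{d+NT}).$$
If $s^K$ is admissible, exactly one shift $d$ is aligned with its frames, and that term equals $1$. For every other shift, (5) shows that each monomial of $G$ meets a zero entry. Thus $G^*=1$ on $\mathcal S_K$.

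Given the common input $x$ and the states, the outputs are independent with means $(1-2p)xs_i$. Since $G^*$ is multilinear and odd,
$$\mathbb E\Bigl[G^*\Bigl(\tfrac{Y_1}{1-2p},\dots,\tfrac{Y_K}{1-2p}\Bigr)\Bigm|x,s^K\Bigr]=G^*(xs^K)=x\qquad\text{for all }s^K\in\mathcal S_K.$$
No mixture of output distributions for $x=+1$ can therefore equal a mixture for $x=-1$. So $\mathfrak W_{\mathrm{CI},K}$ is not symmetrizable, and $K_{\mathrm{CI}}\le(r+3)T$. ∎

**Proof of Theorem 4.** By Theorem 3, a decision procedure in 1) would decide whether $r<\infty$, contradicting [13].

If a computable function $f(L)$ bounded the finite values of one of the orders, we could decide its finiteness by solving the linear feasibility problem of Remark 2 for $K=f(L)$. This proves 2).

By Theorem 1, the limit in 3) is one if $K_{\mathrm{CI}}<\infty$ and zero otherwise. Hence 3) follows from 1). Theorem 1 also transfers statements 1)–3) to $C_r$.

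For 4), take the constraint of Theorem 3. If $r=\infty$, then for every block length some distribution on admissible state sequences makes the output uniform for all inputs, by (1). Hence $C_r=C_d=0$. If $r<\infty$, take a code for $\mathfrak W_{\mathrm{CI},K}$ with $K=K_{\mathrm{CI}}$ and repeat each of its symbols $K$ times. Every block of $K$ states is admissible, so the error does not increase. Hence $C_r\ge C_d>0$. ∎

## VI. Discussion and Conclusion

The three-antenna theorem of [1] has no computable extension to general local state constraints. Three crossover probabilities and a finite list of forbidden patterns already make the required diversity uncomputable, and common randomness does not change this. An array of a given size can still be certified by linear programming. If the test fails, however, no general procedure can tell whether further antennas or frequencies will ever help. Likewise, the time-constrained link admits no decidable analogue of the symmetrizability criterion.

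These are worst-case statements. The lists constructed here are very long, and the proof uses the exact biases $0$ and $\pm(1-2p)$. Explicit bounds for structured constraints, such as those in [1] and [6], remain possible.

Two questions are left open. The first is whether frequency diversity is undecidable for every AVBSC with at least three biases that include both signs. The second is whether receive diversity is decidable for two biases of opposite sign and unequal magnitude, which is the case not covered by Theorem 2.
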